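# Keeping Ledgers in MDPs with Adaptively Moving Transitions: Optimal $\sqrt K$ Regret against Learning Opponents in Tabular and Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret of order $\sqrt K$ is attainable in tabular and linear Adversarial Markov Decision Processes (AMDPs) with bandit feedback, provided that the unknown transition never changes (Kulkarni et al., 2026). This assumption fails once a second learner shares the environment: the transition then moves, and it moves in response to the agent. If it moves by $\sigma=K^{-1/2}$ per episode, as under the usual step size, non-stationary reinforcement learning gives only $K^{5/6}$ regret.

We determine the optimal dependence on $K$, $\sigma$, and $L$ against an *adaptive* adversary who moves at speed $\sigma\ge K^{-1/2}$ and also makes $L$ arbitrary jumps. Our algorithms do not need an accurate estimate of the current MDP. They keep a *ledger* of what each policy is still owed, and keep its balance small. They know $\sigma$ and $L$ and enumerate a policy class $\Pi$, so the results are statistical rather than computational:

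- $\widetilde{\mathcal O}(H^{3/2}S\sqrt{AK}+HSA\,\sigma K+H\sqrt{SAKL})$ regret in tabular MDPs whose transitions and losses move at expected speed $\sigma$ in total variation.
- $\widetilde{\mathcal O}(d^{3/2}H^{5/2}\sqrt{K(L+\log|\Pi|)}+d^3H^4\sigma K)$ regret in linear AMDPs with arbitrary adaptive losses, whose log transition probabilities move at speed $\sigma$.
- A matching $\widetilde\Omega(\sigma K+\sqrt{KL})$ lower bound.

In particular, an agent in an unknown general-sum Markov game can attain $\sqrt K$ external regret against unobserved opponents who learn with step size $\mathcal O(1/\sqrt K)$.

## 1 Introduction

In an episodic AMDP (Even-Dar et al., 2009), an agent plays $K$ episodes of $H$ steps under changing losses and competes with the best fixed policy. For an unknown but fixed transition and bandit feedback, Kulkarni et al. (2026) obtained $\widetilde{\mathcal O}(\mathrm{poly}(H)\sqrt{SAK})$ regret with $S$ states and $A$ actions, and $\widetilde{\mathcal O}(\mathrm{poly}(d,H)\sqrt K)$ regret with $d$-dimensional features. They evaluate a policy while it changes by about $1/\sqrt K$ per episode, and they ask whether this can help in multi-agent learning.

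With several agents, the policies that change include those of the opponents. These determine the agent's transition, are hidden from her, and react to her play. If they may change arbitrarily, the regret is $\Omega(\min\{K,\sqrt{2^HK}\})$ (Tian et al., 2021). But learning opponents usually change by a small amount $\sigma$ per episode. Existing tools exploit this only in part:

- *Tracking the MDP* over a window of $n$ episodes has error $n^{-1/2}+n\sigma$, which leads to $\sigma^{1/3}K$ regret.
- *Optimizing at each state* with step size $\eta$ pays $\eta K+\sigma K/\eta$, because the comparator's state distribution moves. This is at least $\sigma^{1/2}K$.
- *Rejection sampling* corrects for the agent's own movement, but the likelihood ratio of the opponents' movement is unknown.

We therefore ask:

> *How fast may an adaptive adversary move the transition before $\sqrt K$ regret is lost?*

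### 1.1 Key Insight: Ledgers

The answer is $K^{-1/2}$ per episode, up to logarithmic factors. At this speed the environment can be rebuilt about $\sqrt K$ times, and the current MDP cannot in general be learned to accuracy $K^{-1/2}$.

However, exponential weights only needs accurate *cumulative* values. We record what each policy is owed and settle the balance in later episodes. Errors then telescope, and a change of size $\sigma$ costs only $\sigma$ times the outstanding balance. We use two kinds of ledgers.

1. A *visit ledger* stores the probability mass of a policy that is waiting for a sample at each state-action pair. The agent takes the action with the largest average balance. This builds on the introduced delays of Kulkarni et al. (2026), but needs no likelihood ratios.
2. An *error ledger* stores the sum of a critic's past temporal-difference errors times their features. The critic deliberately overcorrects, which pushes this sum back toward zero.

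**Table 1.** Dependence on $K$ and $\sigma$ without jumps.

| | Model | Regret | At $\sigma=K^{-1/2}$ |
|---|---|---|---|
| Kulkarni et al. (2026) | tabular, linear | $\sqrt K$ if $\sigma=0$ | not covered |
| Jin et al. (2023) | tabular | $\sqrt K+{}$total distance to one fixed transition | $K$ |
| Wei and Luo (2021), via dynamic regret | tabular, linear | $\sqrt K+\sigma^{1/3}K$ | $K^{5/6}$ |
| Radanovic et al. (2019), full information | tabular, mixing | $K^{1/4}+\sigma^{3/7}K$ | $K^{11/14}$ |
| **Theorems 4.1 and 5.1** (inefficient) | tabular, linear | $\sqrt K+\sigma K$ | $\sqrt K$ |
| **Theorem 6.2**, lower bound | tabular | $\sigma K$ for $\sigma\ge K^{-1/2}$ | $\sqrt K$ |

Our results are as follows.

1. In tabular MDPs, speed $\sigma$ adds only $\mathcal O(HSA\sigma K)$ to the regret (Theorem 4.1). The speed limit only has to hold in expectation.
2. In linear AMDPs, the same dependence on $K$ and $\sigma$ holds with unrestricted adaptive losses, when speed is measured multiplicatively (Theorem 5.1).
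3. To our knowledge, these give the first $\sqrt K$ external regret against learning opponents in unknown Markov games with polynomial dependence on $H$ (Corollary 6.1).
4. Both bounds are optimal in $K$, $\sigma$, and $L$ (Theorem 6.2). In particular, total movement does not determine the regret. A movement of $\sqrt K$ costs $\sqrt K$ when it is spread evenly, and $K^{3/4}$ when the adversary may time it.

### 1.2 Related Work

**Learning in AMDPs with Fixed Transitions.** After Kulkarni et al. (2026), the tabular minimax rate was settled by Li and Tsuchiya (2026) and Zhang (2026). Other efficient $\sqrt K$ algorithms for linear AMDPs are due to H. Liu et al. (2026) and Levy et al. (2026). The latter control the bias caused by the agent's own multiplicative drift. They also obtain optimism by discounting, as our visit ledger does.

**Learning with Changing Transitions.** Arbitrary transitions are hard computationally (Abbasi-Yadkori et al., 2013) and statistically (Tian et al., 2021; Wang et al., 2026). Positive results bound the distance to a fixed transition (Jin et al., 2023) or the number of adversarial layers (Schlisselberg et al., 2026). Wei and Luo (2021) compete with a changing policy, a stronger benchmark for which their rate is optimal.

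**Learning in Markov Games.** The closest model is that of Radanovic et al. (2019), where one opponent changes slowly. Erez et al. (2023) control the regret through the opponents' path length and obtain $K^{3/4}$ in full-information self-play. J. Liu et al. (2026) obtain $\sqrt K$ against arbitrary opponents, for a Nash-value benchmark that is weaker than the best fixed policy.

**Origins of the Techniques.** The visit ledger is related to max-weight scheduling (Tassiulas and Ephremides, 1992), rotor walks (Holroyd and Propp, 2010), and marginalized importance sampling (Xie et al., 2019). The error ledger is an instance of approachability (Blackwell, 1956), and it stays bounded for the same reason as herding (Chen et al., 2010). Its analysis uses a drift argument (Hajek, 1982) and the summation by parts familiar from stochastic approximation. Our ellipsoids adapt the regions and thresholding of Kulkarni et al. (2026); see also Dunagan and Vempala (2004).

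## 2 Preliminaries

**Notation.** Quantities indexed by policies are treated as vectors and multiplied coordinatewise. We write $\|z\|_G=\sqrt{z^\top Gz}$. The symbols $\widetilde{\mathcal O}$ and $\widetilde\Omega$ hide logarithms of $S,A,H,K,d$, and $1/\delta$, where $\delta\in(0,1/2)$ is the failure probability.

### 2.1 Episodic MDPs with an Adaptive Adversary

The countable state space has layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_{H-1}$, followed by a terminal state. Let $\mathcal X_h=\mathcal S_h\times\mathcal A$ and $A=|\mathcal A|$. In the tabular case, $S$ is the total number of non-terminal states.

Before episode $k$, the adversary sees the history and chooses a transition $P_k$ and a mean loss $\ell_k$, possibly at random. Let $\mathcal F_{k-1}$ contain this history and these choices, and write $\mathbb E_{k-1}=\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$.

At $x_{k,h}=(s_{k,h},a_{k,h})$, the agent observes only a loss $c_{k,h}\in[0,1]$ and the next state. Given everything so far, the loss has mean $\ell_k(x_{k,h})$ and the next state has law $P_k(\cdot\mid x_{k,h})$.

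Let $Q_k^\pi$ and $V_k^\pi(\cdot)$ be the value functions of a Markov policy $\pi$ in episode $k$, and abbreviate $V_k^\pi=V_k^\pi(s_0)$. For a finite class $\Pi$ of at least two Markov policies, the regret is
$$
\mathcal R_K=\sum_{k=1}^KC_k-\min_{\pi\in\Pi}\sum_{k=1}^KV_k^\pi,\qquad C_k=\sum_hc_{k,h}.
$$
In the tabular case, $\sum_kV_k^\pi$ is affine in each $\pi(\cdot\mid s)$. The $A^S$ deterministic policies therefore suffice to compete with all Markov policies.

### 2.2 Linear AMDPs

A linear AMDP has known features with $\|\phi(x)\|_2\le1$. We use only the following consequence of the standard definition (Jin et al., 2020). For every $k$, $h$, and bounded $f$, there is $y\in\mathbb R^d$ such that
$$
\ell_k(x)+(P_kf)(x)=\langle\phi(x),y\rangle\quad\forall x\in\mathcal X_h,\qquad\|y\|_2\le\sqrt d\,(1+\|f\|_\infty).\tag{1}
$$

### 2.3 Slow Adversaries

We measure step $k$, the change from episode $k$ to episode $k+1$, in two ways:
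$$
\tau_k=\min\Big\{1,\sum_h\sup_{x\in\mathcal X_h}\Big(|\ell_{k+1}(x)-\ell_k(x)|+\mathrm{TV}\big(P_{k+1}(\cdot\mid x),P_k(\cdot\mid x)\big)\Big)\Big\},
$$
$$
\rho_k=\sum_h\sup_{x\in\mathcal X_h,\,s'}\Big|\log\frac{P_{k+1}(s'\mid x)}{P_k(s'\mid x)}\Big|,\qquad\text{with }0/0=1.
$$
Backward induction gives $\|Q_{k+1}^\pi-Q_k^\pi\|_\infty\le H\tau_k$.

**Definition 2.1 (Slow Adversary).** When making a step, the adversary may privately designate it a *jump*, at most $L$ times in total. The adversary is

- *$(\sigma,L)$-slow* if $\mathbb E_{k-1}[\tau_k\mathbf 1[k\text{ is not a jump}]]\le\sigma$ for all $k$;
- *$(\sigma,L)$-log-slow* if $\rho_k\le\sigma$ whenever $k$ is not a jump.

A log-slow adversary may choose the losses freely. If the losses are fixed, log-slow implies slow.

## 3 Technical Overview: Ledgers

Both algorithms run exponential weights over $\Pi$, with distribution $p_k$ in episode $k$. They differ in the losses that they feed to it.

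### 3.1 Ledgers in Tabular MDPs: Pending Visits

In every episode, each policy places one unit of mass at $s_0$. Mass at a pair waits until the agent visits that pair. Part of it is then charged the observed loss and moves to the observed next state.

Value the waiting mass of $\pi$ by $Q_k^\pi$. Moving mass preserves the sum of this value and the charges in expectation, however adaptively the visit was timed. A change of the MDP alters the sum by at most $H\tau_k$ times the waiting mass. We cancel this error by forgiving a small fraction of the mass in every episode.

Forgiveness is cheap if little mass waits *on average over policies*. The agent ensures this by carrying at most one unit of average mass, always from the fullest action. No state then accumulates more than $A$ units. She almost always carries a full unit, so her own loss nearly equals the average charge.

**Theorem 3.1 (Informal Version of Theorem 4.1).** *Visit ledgers attain regret of order $\sqrt{K(1+L)}+\sigma K$ against slow adversaries in tabular MDPs.*

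### 3.2 Ledgers in Linear AMDPs: Accumulated Errors

Fix a policy and a layer. Let $\theta_k$ be a linear critic and $y_k$ its Bellman target from Eq. (1). The layer contributes $\langle\mu_k,y_k-\theta_k\rangle$ to the evaluation error, where $\mu_k$ is the policy's expected feature.

Let $z_k$ be the sum of past features times temporal-difference errors. Its expected increment is $\Lambda_k(y_k-\theta_k)$, where $\Lambda_k$ is the agent's feature covariance. Up to a martingale, the cumulative error is therefore
$$
\sum_k\langle\Lambda_k^{-1}\mu_k,\;z_{k+1}-z_k\rangle .
$$
The vector $\Lambda_k^{-1}\mu_k$ is unknown, but it moves slowly *whatever the losses do*. By summation by parts, it suffices to keep $z_k$ bounded.

To do so, we choose $\theta_k$ to maximize $\langle z_k,\theta\rangle$ over a set that contains the target with some margin. We keep separate ledgers on logarithmically many ellipsoids, so that rare features do not spoil the estimates of common ones.

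**Theorem 3.2 (Informal Version of Theorem 5.1).** *Error ledgers attain regret of order $\sqrt{K(L+\log|\Pi|)}+\sigma K$ against log-slow adversaries in linear AMDPs.*

## 4 Attaining $\sqrt K+\sigma K$ Regret for Tabular MDPs

Algorithm 1 keeps a nonnegative mass $v^\pi(x)$ for every policy and pair, initially zero. During episode $k$, we write $\bar v=\sum_\pi p_k(\pi)v^\pi$ for the current average.

**Algorithm 1: Exponential Weights with Visit Ledgers.** For $k=1,\dots,K$:

1. Let $p_k(\pi)\propto\exp(-\eta\sum_{i<k}g_i^\pi)$.
2. For every $\pi$, multiply $v^\pi$ by $1-\beta$, and add $\pi(\cdot\mid s_0)$ to $v^\pi(s_0,\cdot)$.
3. For $h=0,\dots,H-1$:
   - Play $a_{k,h}\in\arg\max_a\bar v(s_{k,h},a)$.
   - For every $\pi$, set $w_{k,h}^\pi=v^\pi(x_{k,h})/\max\{1,\bar v(x_{k,h})\}$.
   - For every $\pi$, subtract $w_{k,h}^\pi$ from $v^\pi(x_{k,h})$. If $h<H-1$, add $w_{k,h}^\pi\,\pi(\cdot\mid s_{k,h+1})$ to $v^\pi(s_{k,h+1},\cdot)$.
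4. Set $g_k^\pi=\sum_hw_{k,h}^\pi c_{k,h}+Hw_{k,H-1}^\pi$.

The last term is a fee of $H$ on mass that completes an episode. Because of it, forgiving a unit of mass in Line 2 always saves the policy at least $H$.

**Theorem 4.1.** *Let $\iota_\Pi=\log(2|\Pi|/\delta)$, $\beta=\min\{1,4\sigma+\sqrt{(H\iota_\Pi+L)/(SAK)}\}$, and $\eta=\beta/(2H^2)$. Against every $(\sigma,L)$-slow adversary, with probability at least $1-\delta$, Algorithm 1 has*
$$
\mathcal R_K=\mathcal O\Big(H\sqrt{SAK(H\iota_\Pi+L)}+HSA\,\sigma K\Big).
$$

*Proof Sketch.* For each $\pi$, we split $\sum_k(C_k-V_k^\pi)$ as
$$
\underbrace{\sum_k\big(C_k+H-\langle p_k,g_k\rangle\big)}_{\text{Bias-1}}
+\underbrace{\sum_k\big(\langle p_k,g_k\rangle-g_k^\pi\big)}_{\text{Reg-Term}}
+\underbrace{\sum_k\big(g_k^\pi-V_k^\pi-H\big)}_{\text{Bias-2}}.\tag{2}
$$
The average balance is $\mathcal O(SA)$, so little mass is lost and Bias-1 is small. A large charge requires a balance that took long to build, which controls the second moments in Reg-Term. In Bias-2, forgiveness pays for both the noise and the movement. Appendix A gives the proof. ∎

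## 5 Attaining $\sqrt K+\sigma K$ Regret for Linear AMDPs

Let $C$ be a large universal constant, keep $\iota_\Pi$ as above, and set
$$
\iota=\log\frac{10dHK}\delta,\qquad\lambda=(10dHK)^{-4},\qquad\Gamma=Cd^2H^2\iota,\qquad B_h=3(H-h),
$$
$$
N=\Big\lfloor\min\Big\{\frac1{8\sigma},\sqrt{\frac{dH\Gamma K}{L+\iota_\Pi}}\Big\}\Big\rfloor,\qquad\eta=\frac1{64HN},\qquad J=\Big\lfloor\log_2\frac N\Gamma\Big\rfloor.\tag{3}
$$
Unless $\Gamma\le N<K$, the bound below is trivial and the agent plays arbitrarily. We divide time into epochs of $N$ episodes. The ellipsoids are fixed during an epoch, while $p_k$ changes in every episode.

**Ellipsoids.** At the start of an epoch, we build $E_{h,j}$ for each layer $h$ and each $0\le j\le J$. The input is the previous epoch's layer-$h$ features $\phi_1,\dots,\phi_N$. In the first epoch, all ellipsoids are empty.

**Algorithm 2: Ellipsoid Construction.**

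1. Start with $R=\{1,\dots,N\}$, and write $G_R=\lambda I+\frac1N\sum_{i\in R}\phi_i\phi_i^\top$.
2. While some $i\in R$ has $\|\phi_i\|^2_{G_R^{-1}}>2^j$, remove one such $i$ from $R$.
3. Round the entries of $G_R$ to the nearest multiples of $\lambda/(2d)$, and add $\lambda I/2$. The result $G$ satisfies $G_R\preceq G\preceq2G_R$.
4. Return $E_{h,j}=\{\phi:\|\phi\|^2_{G^{-1}}\le2^j\}$.

The *level* $j(x)$ of $x\in\mathcal X_h$ is the smallest $j$ with $\phi(x)\in E_{h,j}$. If there is none, $x$ is *uncovered*.

**Critics.** Every triple $(\pi,h,j)$ has a ledger $z_{k,h,j}^\pi\in\mathbb R^d$, reset to zero at the start of each epoch. Its critic lies in the compact set
$$
\Theta_{h,j}=\big\{\theta:\sqrt\lambda\|\theta\|_2\le B_h,\ \ |\langle\phi(x),\theta\rangle|\le B_h\text{ for all }x\in\mathcal X_h\text{ with }\phi(x)\in E_{h,j}\big\}.
$$

**Algorithm 3: Exponential Weights with Error Ledgers.** For $k=1,\dots,K$:

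1. For all $\pi,h,j$, choose $\theta_{k,h,j}^\pi\in\arg\max_{\theta\in\Theta_{h,j}}\langle z_{k,h,j}^\pi,\theta\rangle$.
2. Set $\widehat Q_k^\pi(x)=0$ if $x$ is uncovered. For every other $x\in\mathcal X_h$, set
$$\widehat Q_k^\pi(x)=\langle\phi(x),\theta_{k,h,j(x)}^\pi\rangle-\Gamma2^{j(x)}/N.$$
Let $\widehat V_k^\pi(s)=\sum_a\pi(a\mid s)\widehat Q_k^\pi(s,a)$, with value zero at the terminal state, and abbreviate $\widehat V_k^\pi=\widehat V_k^\pi(s_0)$.
3. Draw a policy from $p_k(\pi)\propto\exp(-\eta\sum_{i<k}\widehat V_i^\pi)$ and execute it. Write $\phi_{k,h}=\phi(x_{k,h})$.
4. Add to each ledger the increment
$$
\xi_{k,h,j}^\pi=\mathbf 1[\phi_{k,h}\in E_{h,j}]\,\phi_{k,h}\Big(c_{k,h}+\widehat V_k^\pi(s_{k,h+1})-\langle\phi_{k,h},\theta_{k,h,j}^\pi\rangle\Big)-\lambda\theta_{k,h,j}^\pi.
$$

**Theorem 5.1.** *In linear AMDPs, against every $(\sigma,L)$-log-slow adversary, with probability at least $1-\delta$, Algorithm 3 has*
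$$
\mathcal R_K=\widetilde{\mathcal O}\Big(d^{3/2}H^{5/2}\sqrt{K(L+\log|\Pi|)}+d^3H^4\sigma K\Big).
$$

For example, a fine net of log-linear policies with polynomially bounded parameters has $\log|\Pi|=\widetilde{\mathcal O}(dH)$.

*Proof Sketch.* The critics are bounded, so $p_k$ moves slowly. Away from jumps, trajectory probabilities therefore change by at most a factor of two over two epochs, and the ellipsoids remain valid.

A level-$j$ ledger and a level-$j$ feature both have size about $2^{j/2}$ in the inverse covariance norm. Summation by parts then bounds an epoch's error by about $2^j$ times the probability of visiting level $j$. The bonus in Line 2 cancels this error. The agent visits level $j$ with probability about $2^{-j}$, so her own bonus is small. Appendix B gives the proof. ∎

## 6 Extension to Markov Games and Lower Bounds

Consider a fixed, unknown Markov game with any number of opponents and arbitrary objectives. Before episode $k$, the opponents use the history to choose a joint Markov policy $\nu_k(b\mid s)$. The agent sees neither $\nu_k$ nor their actions.

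**Corollary 6.1.** *The following bounds hold with probability at least $1-\delta$.*

1. *Suppose that the game is tabular and $\mathbb E_{k-1}\sum_h\max_{s\in\mathcal S_h}\mathrm{TV}(\nu_{k+1}(\cdot\mid s),\nu_k(\cdot\mid s))\le\sigma$. Then the agent can attain regret $\widetilde{\mathcal O}(H^{3/2}S\sqrt{AK}+HSA\sigma K)$ against all Markov policies.*
2. *Suppose that each $\nu_k$ induces a linear MDP and $\sum_h\sup_{s\in\mathcal S_h,b}|\log(\nu_{k+1}(b\mid s)/\nu_k(b\mid s))|\le\sigma$. Then she can attain the bound of Theorem 5.1 with $L=0$.*

*Proof.* Her transition and mean loss are averages over $b\sim\nu_k(\cdot\mid s)$. Averaging increases neither total variation nor the largest log-ratio. The induced adversary is thus $(2\sigma,0)$-slow in the first case and $(\sigma,0)$-log-slow in the second. ∎

The assumption in the second case is a form of independent linear function approximation (Cui et al., 2023).

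Suppose that $m$ opponents run exponential weights at each state, with step size $\eta'$ and scores bounded by $G'$. Both conditions then hold with $\sigma=2mHG'\eta'$, so $\eta'=\mathcal O(1/\sqrt K)$ gives $\sqrt K$ regret. This covers opponents who run the algorithms of Kulkarni et al. (2026). The first condition also admits importance-weighted scores that are bounded only in expectation.

**Theorem 6.2.** *Let $K$ be large, $\sigma\in[0,1]$, and $0\le L\le K$. For every algorithm, there are tabular instances with $S,A,H=\mathcal O(\log K)$, fixed losses, and a $(\sigma,L)$-log-slow adversary, on which the regret against all Markov policies satisfies:*

1. *$\mathbb E\mathcal R_K=\Omega\big((\sigma K+\sqrt{KL})/\log^2K\big)$ if $\sigma\ge K^{-1/2}$;*
2. *$\mathbb E\mathcal R_K=\Omega(\sqrt{KL})$ if $L\ge K^{1/3}$, even when $\sigma=0$.*

These instances satisfy the assumptions of both upper bounds. Hence, for $\sigma\ge K^{-1/2}$, no bound that is polynomial in the other parameters improves on $\sigma K+\sqrt{KL}$ beyond logarithmic factors.

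*Proof Sketch.* We use a random lock in the spirit of Tian et al. (2021). A lock that is entered with probability about $\sigma$ can be redrawn slowly between entries, which hides its key and gives $\sigma K$.

For jumps, we make the lock costly to enter and profitable for the comparator only in one hidden period. The agent must spread her entries over all periods, while the adversary spends jumps only in the hidden one. Appendix C gives the proof. ∎

## 7 Conclusion and Future Directions

An adaptive adversary may move the transition as fast as a standard learner moves its policy without changing the $\sqrt K$ rate. Three limitations suggest further questions.

- *Can every player enjoy the guarantee at once?* Our agent is not herself a slow Markov player, so Corollary 6.1 does not cover self-play.
- *Can the two models be merged?* Theorem 4.1 needs slow losses, and Theorem 5.1 needs multiplicative movement.
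- *Can an optimization oracle replace enumeration?* Both algorithms store ledgers for every policy.

# Supplementary Materials

## A Proofs for Tabular MDPs

Let $n_{k,h}^\pi$ be the mass of $v^\pi$ on layers $0,\dots,h$ right after Line 2 of episode $k$, and let $n_k^\pi=n_{k,H-1}^\pi$. We define these for $k=K+1$ by running Lines 1 and 2 once more. Exactly $w_{k,h}$ leaves layers $0,\dots,h$ during the episode, so
$$
n_{k+1,h}=1+(1-\beta)(n_{k,h}-w_{k,h}),\qquad0\le w_{k,h}\le n_{k,h}\le n_k,\qquad1\le n_k\le1/\beta.\tag{4}
$$
Since $\langle p_k,w_{k,h}\rangle\le1$, we have $\langle p_k,g_k\rangle\le2H$. By Jensen's inequality, the normalizer $\langle p_k,e^{-\eta g_k}\rangle$ lies in $[e^{-2\eta H},1]$. As $2\eta H\le\beta$, this gives
$$
(1-\beta-\eta g_k)\,p_k\le(1-\beta)\,p_{k+1}\le p_k.\tag{5}
$$

### A.1 Proof of Main Theorem

*Proof of Theorem 4.1.* If $\beta=1$ or $K\le SA$, the claim follows from $\mathcal R_K\le HK$. Otherwise, we bound the three terms of Eq. (2).

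Since $g_k\le2Hn_k$, Lemmas D.2 and A.2 give
$$
\text{Reg-Term}\le\frac{\iota_\Pi}\eta+2\eta H\sum_k\langle p_k,g_kn_k\rangle\le\frac{2H^2\iota_\Pi}\beta+16\beta SAK.
$$
Adding Lemmas A.3 and A.4, we obtain
$$
\mathcal R_K=\mathcal O\Big(\frac{H(H\iota_\Pi+L)}\beta+\beta HSAK+HSA\Big).
$$
The choice of $\beta$ and $SA\le\sqrt{SAK}$ complete the proof. ∎

### A.2 Properties of the Visit Ledger

**Lemma A.1.** *For every $k\le K+1$, we have $\langle p_k,n_k\rangle\le2SA$.*

*Proof.* We show by induction that $\sum_a\bar v(s,a)\le A$ at every state at the end of each episode. By Eq. (5), reweighting and discounting together do not increase this sum.

A state receives mass only when it is visited, and then at most one unit. If its sum now exceeds $A$, the fullest action holds more than one unit, so exactly one unit leaves. This proves the invariant.

Line 2 adds one unit in total. Hence $\langle p_k,n_k\rangle\le SA+1$. ∎

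**Lemma A.2.** *Let either $\omega_k=p_k$ for all $k$, or $\omega_k$ be one fixed point mass on $\Pi$. Then every layer $h$ satisfies*
$$
\sum_k\langle\omega_k,w_{k,h}n_k\rangle\le4\sum_k\langle\omega_k,n_k\rangle.
$$
*In particular, $\sum_k\langle p_k,g_kn_k\rangle\le16HSAK$.*

*Proof.* Let $\Psi_k=n_{k,h}n_k$. By Eq. (4),
$$
\Psi_{k+1}\le(n_{k,h}-w_{k,h}+1)(n_k+1)\le\Psi_k-w_{k,h}n_k+3n_k.
$$
Moreover, $\Psi_1=n_1=1$ and $\Psi_k\le n_k/\beta$. Eq. (5) gives $\omega_k-\omega_{k-1}\le\beta\omega_k$. Therefore,
$$
\sum_k\langle\omega_k,\Psi_k-\Psi_{k+1}\rangle\le1+\sum_{k\ge2}\langle\omega_k-\omega_{k-1},\Psi_k\rangle\le\sum_k\langle\omega_k,n_k\rangle.
$$
The two displays prove the first claim. The second follows from $g_k\le\sum_hw_{k,h}+Hw_{k,H-1}$ and Lemma A.1. ∎

### A.3 Bounding Bias-1 and Bias-2

**Lemma A.3.** *On every sample path, Bias-1 is at most $4HSA+20\beta HSAK$.*

*Proof.* Eqs. (4) and (5) imply
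$$
\langle p_{k+1},n_{k+1,h}\rangle\ge1+\langle p_k,n_{k,h}-w_{k,h}\rangle-\beta\langle p_k,n_k\rangle-\eta\langle p_k,g_kn_k\rangle.
$$
Summing over $k$ and applying Lemmas A.1 and A.2, we get
$$
U_h:=\sum_k\big(1-\langle p_k,w_{k,h}\rangle\big)\le2SA+10\beta SAK.
$$
Every summand of $U_h$ is nonnegative, and $c_{k,h}\le1$. Hence Bias-1 is at most $\sum_hU_h+HU_{H-1}$. ∎

**Lemma A.4.** *If $\beta\ge4\sigma$, then with probability at least $1-\delta$, Bias-2 is at most $\beta HK+(HL+3H^2\iota_\Pi)/\beta$ for every $\pi\in\Pi$.*

*Proof.* Fix $\pi$ and omit it from the notation. Let $v_k$ and $v_k'$ be its ledger after Lines 2 and 3 of episode $k$. Define
$$
\Phi_k=\langle v_k,Q_k+H\rangle,\qquad\epsilon_{k,h}=c_{k,h}+V_k(s_{k,h+1})-Q_k(x_{k,h}).
$$
Following the transfers in Line 3, and including the final fee, gives
$$
g_k+\langle v_k',Q_k+H\rangle=\Phi_k+\sum_hw_{k,h}\epsilon_{k,h}.
$$
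The total mass of $v_k'$ lies between $n_{k+1}-1$ and $n_k$. Since $Q_{k+1}\ge0$ and $\|Q_{k+1}-Q_k\|_\infty\le H\tau_k$,
$$
\Phi_{k+1}\le V_{k+1}+H+\langle v_k',Q_k+H\rangle+H\tau_kn_k-\beta H(n_{k+1}-1).
$$
We sum these relations, use $\Phi_1=V_1+H$, and drop the nonnegative final potential:
$$
\text{Bias-2}\le\sum_{k,h}w_{k,h}\epsilon_{k,h}+H\sum_{k<K}\tau_kn_k-\beta H\sum_kn_k+\beta HK.\tag{6}
$$

*Noise.* The weight $w_{k,h}\le1/\beta$ is determined before the outcome at $x_{k,h}$. Given that history, $\epsilon_{k,h}$ has mean zero, variance at most $H^2/4$, and absolute value at most $H$. Lemma A.2 gives $\sum_{k,h}w_{k,h}^2\le4H\sum_kn_k$. By Lemma D.1(iii) with $\gamma=\eta$, except with probability $\delta/(2|\Pi|)$,
$$
\sum_{k,h}w_{k,h}\epsilon_{k,h}\le\frac{\beta H}2\sum_kn_k+\frac{2H^2\iota_\Pi}\beta.
$$

*Movement.* The jumps contribute at most $L/\beta$ to $\sum_k\tau_kn_k$. The mass $n_k$ is $\mathcal F_{k-1}$-measurable. By Lemma D.1(i), except with probability $\delta/(2|\Pi|)$,
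$$
H\sum_{k<K}\tau_kn_k\le2\sigma H\sum_kn_k+\frac{H(L+\iota_\Pi)}\beta.
$$
Since $2\sigma\le\beta/2$, the negative term in Eq. (6) absorbs both multiples of $\sum_kn_k$. A union bound over $\Pi$ finishes the proof. ∎

## B Proofs for Linear AMDPs

Throughout, $\Gamma\le N<K$. The symbol $C'$ denotes universal constants that do not depend on $C$.

**Targets.** Since $\Gamma2^J\le N$, we have $|\widehat Q_k^\pi|\le B_h+1\le4H$ on layer $h$. Let $y_{k,h}^\pi$ be the $\mathcal F_{k-1}$-measurable vector given by Eq. (1) for $f=\widehat V_k^\pi$ on layer $h+1$. Then
$$
|\langle\phi(x),y_{k,h}^\pi\rangle|\le B_h-1\quad\forall x\in\mathcal X_h,\qquad\|y_{k,h}^\pi\|_2\le3H\sqrt d.\tag{7}
$$
Define $\Lambda_{k,h,j}=\lambda I+\mathbb E_{k-1}[\mathbf 1[\phi_{k,h}\in E_{h,j}]\phi_{k,h}\phi_{k,h}^\top]$. Omitting the indices $(\pi,h,j)$, the ledger increments satisfy
$$
\mathbb E_{k-1}\xi_k=\Lambda_k(y_k-\theta_k)-\lambda y_k.\tag{8}
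$$

**Stability.** Let $\omega_k$ be $p_k$ or one fixed point mass. A step that is not a jump changes the log-probability of any trajectory under $\pi$ by at most $\sigma\le1/(8N)$. It changes $\log p_k(\pi)$ by at most $8H\eta=1/(8N)$. Hence, across such a step,
$$
\omega_k(\pi)\Pr\nolimits_{\pi,P_k}(\text{trajectory})\quad\text{changes by a factor in }[e^{-1/(4N)},e^{1/(4N)}].\tag{9}
$$
Over two epochs without jumps, the factor lies in $[1/2,2]$.

**Regular Episodes.** Consider an epoch other than the first. Let $\mathbb P_-$ and $\mathbb E_-$ refer to the conditional trajectory law in the first episode of the preceding epoch. We call the epoch *valid* if every $E=E_{h,j}$, with its matrix $G$, satisfies
$$
\lambda I+\mathbb E_-[\mathbf 1[\phi_h\in E]\phi_h\phi_h^\top]\succeq G/16,\qquad\mathbb P_-(\phi_h\notin E)\le21d\iota2^{-j}.
$$
Episode $k$ is *regular* if its epoch is valid and no jump has occurred since the preceding epoch began. This event is $\mathcal F_{k-1}$-measurable, and the regular episodes of an epoch form a prefix.

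Let $r_j=\sqrt{32\cdot2^j}$. By Eqs. (7) and (9) and $r_j\le6\sqrt K$, every regular episode satisfies
$$
\sup_{\phi\in E_{h,j}}\|\phi\|_{\Lambda_k^{-1}}\le r_j,\qquad
\Pr(\phi_{k,h}\notin E_{h,j}\mid\mathcal F_{k-1})\le\frac{42d\iota}{2^j},\qquad
\|\lambda y_k\|_{\Lambda_k^{-1}}\le\sqrt\lambda\|y_k\|_2\le\frac1{2HKr_j}.\tag{10}
$$

### B.1 Proof of Main Theorem

Run $\pi$ under $P_k$, and consider the event that all pairs before layer $h$ are covered and $j(x_h)=j$. Let $m_{k,h,j}^\pi$ be its probability. Let $\mu_{k,h,j}^\pi$ be the expectation of $\phi(x_h)$ times its indicator. Define
$$
W_k^\pi=\sum_{h,j}2^jm_{k,h,j}^\pi\le H2^J,\qquad
\mathrm{Res}_k^\pi=\sum_{h,j}\langle\mu_{k,h,j}^\pi,\;y_{k,h}^\pi-\theta_{k,h,j}^\pi\rangle.
$$

*Proof of Theorem 5.1.* At a covered pair of level $j$,
$$
Q_k^\pi-\widehat Q_k^\pi=\langle\phi,y_{k,h}^\pi-\theta_{k,h,j}^\pi\rangle+\Gamma2^j/N+P_k(V_k^\pi-\widehat V_k^\pi).
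$$
At an uncovered pair, this difference lies in $[0,H]$. Unrolling up to the first uncovered pair gives
$$
V_k^\pi-\widehat V_k^\pi=\mathrm{Res}_k^\pi+\frac\Gamma NW_k^\pi+\mathrm{Cut}_k^\pi,\qquad
0\le\mathrm{Cut}_k^\pi\le H\Pr\nolimits_{\pi,P_k}(\text{some pair is uncovered}).\tag{11}
$$

By Lemma B.1, except with probability $\delta/4$, at most $(2L+1)N$ episodes are irregular. In each of them, $|V_k^\pi-\widehat V_k^\pi|\le5H$.

Apply Lemma B.3 to $p_k$ and to every point mass, with $\delta'=\delta/(4|\Pi|)$. For a point mass, the bonus in Eq. (11) cancels the residual. Hence, for all $\pi$,
$$
\sum_k(\widehat V_k^\pi-V_k^\pi)\le\mathcal O\big(HN(L+\iota_\Pi)\big).
$$

A pair of level $j\ge1$ lies outside $E_{h,j-1}$, and an uncovered pair lies outside $E_{h,J}$. In regular episodes, Eq. (10) therefore gives
$$
\langle p_k,W_k\rangle\le H(1+84d\iota J),\qquad\langle p_k,\mathrm{Cut}_k\rangle\le84dH^2\iota\,\Gamma/N.
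$$
Together with Eq. (11) and Lemma B.3, these imply
$$
\sum_k\langle p_k,V_k-\widehat V_k\rangle\le\widetilde{\mathcal O}\Big(HN(L+\iota_\Pi)+\frac{dH^2\Gamma K}N\Big).
$$

Lemma D.2 bounds $\sum_k(\langle p_k,\widehat V_k\rangle-\widehat V_k^\pi)$ by $\mathcal O(HN\iota_\Pi+HK/N)$. Azuma's inequality bounds $\sum_k(C_k-\langle p_k,V_k\rangle)$ by $\mathcal O(H\sqrt{K\iota})$, except with probability $\delta/4$. Adding the four bounds and substituting Eq. (3) proves the theorem. ∎

### B.2 Properties of Algorithm 2

**Lemma B.1.** *With probability at least $1-\delta/4$, every epoch that follows an epoch without jumps is valid.*

*Proof.* Each removal multiplies $\det G_R$ by at most $1-2^j/N$. This determinant stays in $[\lambda^d,(1+\lambda)^d]$, so at most $5d\iota N2^{-j}$ features are removed. All remaining features lie in $E_{h,j}$, because $G\succeq G_R$.

The output $G$ belongs to a fixed family of at most $(13d/\lambda)^{d^2}$ positive definite matrices. Let $t=10d^2\iota$, so that $2^jt/N\le1/4$. Fix an epoch, $h$, $j$, and a matrix $G$ from this family, and let $E$ be its ellipsoid.

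Let $a$ minimize $a^\top(\lambda I+\mathbb E_-[\mathbf 1_E\phi_h\phi_h^\top])a$ subject to $\|a\|_G=1$. This vector is determined before the preceding epoch is played. The function $f(\phi)=\mathbf 1[\phi\in E]\langle a,\phi\rangle^2$ takes values in $[0,2^j]$.

Apply Lemma D.1(i) to $f$ and Lemma D.1(ii) to $\mathbf 1[\phi\notin E]$. By the choice of $t$, both hold for all epochs, layers, levels, and matrices with probability at least $1-\delta/4$. If the preceding epoch has no jumps, Eq. (9) turns them into
$$
\frac1N\sum_if(\phi_i)\le4\,\mathbb E_-f+\frac14,\qquad
\frac N2\,\mathbb P_-(\phi_h\notin E)\le2\sum_i\mathbf 1[\phi_i\notin E]+2t.
$$

For the matrix that Algorithm 2 returns, the first inequality gives
$$
\tfrac12\le a^\top G_Ra\le\lambda\|a\|_2^2+4\,\mathbb E_-f+\tfrac14.
$$
Thus $\lambda\|a\|_2^2+\mathbb E_-f\ge1/16$, which is the first validity condition. The second inequality gives $\mathbb P_-(\phi_h\notin E)\le20d\iota2^{-j}+4t/N\le21d\iota2^{-j}$. ∎

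### B.3 Properties of the Error Ledger

**Lemma B.2.** *Fix $(\pi,h,j)$ and an epoch whose first episode $k_0$ is regular. There is a random variable $T\ge0$, determined by the end of the epoch, such that $\mathbb E_{k_0-1}e^T\le(N+1)^2$ and every regular episode $k$ of the epoch satisfies*
$$
\|z_k+\xi_k\|_{\Lambda_{k_0}^{-1}}\le C'dH^2r_jT.
$$

*Proof.* Fix a regular episode $k$. Write $r=r_j$, let $\|\cdot\|$ be the $\Lambda_k^{-1}$ norm, and let $Y=\|z_k\|$.

*Increments.* The temporal-difference error in $\xi_k$ is at most $6H$ in absolute value, and $\|\lambda\theta_k\|\le3H$. Also $\mathbb E_{k-1}[\mathbf 1[\phi_{k,h}\in E_{h,j}]\|\phi_{k,h}\|^2]\le d$. Hence
$$
\|\xi_k\|\le9Hr,\qquad\mathbb E_{k-1}\|\xi_k\|^2\le90dH^2.
$$

*Negative drift.* By Eqs. (7) and (10), we have $y_k+b\in\Theta_{h,j}$ whenever $\|b\|_{\Lambda_k}\le1/r$. Since $\theta_k$ maximizes $\langle z_k,\cdot\rangle$ over this set, $\langle z_k,\theta_k-y_k\rangle\ge Y/r$. Eqs. (8) and (10) then give
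$$
\mathbb E_{k-1}[z_k^\top\Lambda_k^{-1}\xi_k]\le-\frac Y{2r}.
$$

Let $D=\|z_k+\xi_k\|-Y$ and $\alpha=1/(360dH^2r)$, so that $\alpha|D|\le1/40$. Suppose that $Y\ge1/(2\alpha)$. Concavity of the square root gives $D\le z_k^\top\Lambda_k^{-1}\xi_k/Y+\|\xi_k\|^2/(2Y)$. Therefore,
$$
\mathbb E_{k-1}D\le-\frac1{4r},\qquad\alpha\,\mathbb E_{k-1}D^2\le\frac1{4r}.
$$
Using $e^x\le1+x+x^2$, we conclude that $\mathbb E_{k-1}e^{a\alpha D}\le1$ for every $a\in[0,1]$.

*Changing norms.* Let $a_k=e^{-(k-k_0)/(8N)}$, $X_{k_0}=0$, and $X_{k+1}=a_k\|z_k+\xi_k\|_{\Lambda_k^{-1}}$. Keep $X$ constant after the last regular episode. Eq. (9) gives $a_kY\le X_k$, so $X_{k+1}\le X_k+a_kD$.

If $Y<1/(2\alpha)$, then $e^{\alpha X_{k+1}}\le2$. In either case,
$$
\mathbb E_{k-1}e^{\alpha X_{k+1}}\le e^{\alpha X_k}+2.
$$
Hence $T=\alpha\max_kX_k$ satisfies $\mathbb E_{k_0-1}e^T\le\sum_{i=0}^N(1+2i)=(N+1)^2$. The norm bound follows from $a_k\ge1/2$ and $\Lambda_k\preceq2\Lambda_{k_0}$. ∎

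### B.4 Bounding the Residual

**Lemma B.3.** *Let $\omega_k$ be $p_k$ or one fixed point mass. With probability at least $1-\delta'$,*
$$
\Big|\sum_{k\text{ regular}}\langle\omega_k,\mathrm{Res}_k\rangle\Big|\le\frac\Gamma N\sum_{k\text{ regular}}\langle\omega_k,W_k\rangle+HN\Big(L+2+2\log\frac3{\delta'}\Big).
$$

*Proof.* Write $\overline W_k=\langle\omega_k,W_k\rangle\le H2^J\le HN/\Gamma$ and $t=\log(3/\delta')$. For an index $i=(\pi,h,j)$, let
$$
q_{k,i}=\omega_k(\pi)m_{k,h,j}^\pi,\qquad u_{k,i}=\omega_k(\pi)\Lambda_k^{-1}\mu_{k,h,j}^\pi.
$$
Then $\sum_iq_{k,i}\le H$ and $\sum_ir_j^2q_{k,i}=32\overline W_k$. In regular episodes, Eq. (10) gives $\|u_{k,i}\|_{\Lambda_k}\le r_jq_{k,i}$. By Eq. (8),
$$
\langle\omega_k,\mathrm{Res}_k\rangle=\sum_i\langle u_{k,i},\xi_{k,i}\rangle-\underbrace{\sum_i\langle u_{k,i},\xi_{k,i}-\mathbb E_{k-1}\xi_{k,i}\rangle}_{M_k}+\sum_i\langle u_{k,i},\lambda y_{k,h}^\pi\rangle.
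$$
By Eq. (10), the last term contributes at most $1$ in absolute value over all regular episodes.

*The martingale term.* Only the temporal-difference part of $\xi_{k,i}$ is random given $\mathcal F_{k-1}$. For $\phi\in E_{h,j}$, we have $|\langle u_{k,i},\phi\rangle|\le r_j^2q_{k,i}$. Hence $|M_k|\le384H\overline W_k\le HN$.

The $i$-th summand of $M_k$ has conditional standard deviation at most $6H\|u_{k,i}\|_{\Lambda_k}$. The Minkowski and Cauchy–Schwarz inequalities give
$$
\mathbb E_{k-1}M_k^2\le\Big(6H\sum_ir_jq_{k,i}\Big)^2\le1152H^3\overline W_k.
$$
Apply Lemma D.1(iii) to both signs, with $\gamma=1/(HN)$. Except with probability $2\delta'/3$,
$$
\Big|\sum_{k\text{ regular}}M_k\Big|\le\frac\Gamma{2N}\sum_{k\text{ regular}}\overline W_k+HNt.
$$

*Summation by parts.* Fix an epoch with a regular first episode $k_0$, and fix $i$. Write $\Lambda=\Lambda_{k_0}$. For consecutive regular episodes of the epoch, Eq. (9) has two consequences:

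- The matrix $\Lambda^{1/2}(\Lambda_{k+1}^{-1}-\Lambda_k^{-1})\Lambda^{1/2}$ has operator norm at most $C'/N$.
- The vector $\omega_k(\pi)\mu_{k,h,j}^\pi$ changes by at most $C'r_jq_{k_0,i}/N$ in the $\Lambda^{-1}$ norm. Indeed, it integrates $\phi$ against a measure on $E_{h,j}$ of mass $q_{k,i}$, and this measure changes pointwise by a factor within $e^{\pm1/(4N)}$.

It follows that
$$
\|u_{k,i}\|_\Lambda\le C'r_jq_{k_0,i},\qquad\|u_{k+1,i}-u_{k,i}\|_\Lambda\le C'r_jq_{k_0,i}/N.
$$
The ledger starts at zero and has increments $\xi_{k,i}$. Summation by parts and Lemma B.2 therefore give
$$
\Big|\sum_{k\text{ regular in the epoch}}\langle u_{k,i},\xi_{k,i}\rangle\Big|\le C'dH^2\,2^jq_{k_0,i}\,T_i.\tag{12}
$$

*Summing over epochs.* For each such epoch, let
$$
Z=\sum_i\frac{2^jq_{k_0,i}}{H2^J}\big(T_i-2\log(N+1)\big),
$$
and let $Z=0$ for the other epochs. The coefficients are $\mathcal F_{k_0-1}$-measurable and nonnegative, and they sum to at most one. Convexity and Lemma B.2 give $\mathbb E_{k_0-1}e^Z\le1$. By Markov's inequality, the $Z$'s sum to at most $t$, except with probability $\delta'/3$.

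For $C$ large enough, the sum of Eq. (12) over all indices and epochs is then at most
$$
C'dH^2\Big(2\log(N+1)\sum_{k_0}\overline W_{k_0}+H2^Jt\Big)\le\frac\Gamma4\sum_{k_0}\overline W_{k_0}+HNt.
$$
An epoch with $N$ regular episodes has $\overline W_{k_0}\le\frac2N\sum_k\overline W_k$ by Eq. (9). Every other epoch in the sum contains a jump or is the last one. There are at most $L+1$ of these, and each has $\Gamma\overline W_{k_0}\le HN$. Adding the three terms proves the lemma. ∎

## C Proofs of the Lower Bounds

**The Lock.** Let $n=\lceil4\log_2K\rceil$. The lock has $n$ layers whose states carry one bit, initially zero. Action $a$ at layer $i$ flips the bit with probability $f_{i,a}$. On leaving the lock, the agent suffers the final bit as her loss.

Draw a key $z\in\mathcal A^n$ uniformly. A table $b\in\{0,1\}^{n\times A}$ is *free* if it is uniform. It is *keyed* if it is uniform subject to $\bigoplus_ib_{i,z_i}=0$. The adversary uses keyed tables that are independent given $z$.

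The agent *reads* $b_{i,a}$ when she plays $a$ at layer $i$ while $f_{i,a}$ depends on that bit. Any set of bits that omits a key bit is uniform. We can therefore couple the interaction with a *free process*, which uses free tables, until all $n$ key bits of some table have been read. In the free process, the interaction is independent of $z$.

Theorem 6.2 follows from the next two lemmas. For $L<8$, the first lemma alone suffices.

**Lemma C.1.** *If $K^{-1/2}\le\sigma\le1$, an adversary without jumps can force $\mathbb E\mathcal R_K=\Omega(\sigma K/\log^2K)$.*

*Proof.* Let $A=2n$, $T=\lceil2n\log(8n)/\sigma\rceil$, and $q=1/(200T)$. Regardless of the action, the initial state enters the lock with probability $q$. Otherwise, it leads to a path with zero loss.

A table sets $f_{i,a}=1/(8n)$ if $b_{i,a}=0$, and $f_{i,a}=1-1/(8n)$ otherwise. The adversary holds a table for $15T$ episodes. It then interpolates the logits of the $f_{i,a}$ linearly to the next table over $T$ episodes, and repeats. Each step has $\rho_k\le2n\log(8n)/T\le\sigma$.

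A table affects at most $17T$ episodes, and $17Tq<0.1$. It is therefore entered more than $n$ times with probability at most $2^{-n}$. Otherwise, at most half of the bits in each of its layers are read. In the free process, its key bits are then all read with probability at most $2^{-n}$. Hence the coupling fails with probability $\mathcal O(K^{-3})$.

At least $15/16$ of the episodes hold a table. In each of these, the table is still unread with probability at least $0.9$. An entry then has mean loss $1/2$ in the free process. The agent's expected total loss is thus at least $0.42qK-1$.

The policy that plays $z$ loses at most $q/8$ in a holding episode and at most $q$ in any other. Its total is at most $0.19qK$. Finally, $q=\Omega(\sigma/\log^2K)$. ∎

**Lemma C.2.** *An adversary can force $\mathbb E\mathcal R_K=\Omega(\sqrt{KL})$ if $K^{1/3}\le L\le K$. It can force $\mathbb E\mathcal R_K=\Omega(\sqrt{KL}/\log K)$ if $8\le L<K^{1/3}$ and $\sigma\ge K^{-1/2}$.*

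*Proof.* Let $A=2$ and $L'=\lfloor L/4\rfloor$. Divide time into $M$ periods, each of length at least $D=\lfloor K/M\rfloor$. Give the periods consecutive addresses in a Gray code with $\mathcal O(\log K)$ bits, leaving at least one address unused.

*The gate.* Before the lock, the agent passes one layer per address bit. She stays on track with probability $1-K^{-3}$ if her action matches that bit of the current address, and with probability $K^{-3}$ otherwise. Leaving the track gives loss $1/4$. Staying on it to the end enters the lock.

The address changes as follows.

- If $L\ge K^{1/3}$, take $M=\lceil\frac14\sqrt{K/L}\rceil$ and change the address by jumps. This uses $M-1\le L/4$ jumps. Set $T=0$.
- Otherwise, take $M=\lfloor\sqrt{K/L}/(50\log K)\rfloor$. Interpolate the logits in the one differing layer during the first $T=\lceil6\log K/\sigma\rceil$ episodes of each period. This has speed at most $\sigma$.

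In both cases, $D\ge6T$.

*The hidden period.* Normally, $f\equiv1/2$. The adversary picks one period uniformly. After its first $T$ episodes, it sets $f$ equal to a keyed table, and it draws a new keyed table after every entry. It restores $f\equiv1/2$ after $L'$ entries or at the end of the period. This uses at most $L'+1$ further jumps.

Each table is read in at most one episode, so the coupling fails with probability at most $K2^{-n}\le K^{-3}$. In the free process, all flips are fair coins, and the interaction is independent of the hidden period.

*The regret.* Let $v$ be the expected total number of entries in the free process. The agent's expected loss is $K/4+v/4$. By Markov's inequality, the hidden period contains at least $L'$ entries with probability at most $v/(ML')$.

The policy that spells an unused address always has total value at most $K/4+1$.

Now consider the policy that spells the hidden address and then plays $z$. Outside the hidden period and its two adjacent interpolations, it enters the lock with probability at most $K^{-3}$. If the hidden period has fewer than $L'$ entries, its total value is at most
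$$
\frac K4-\frac{D-T}4+\frac{2T}4+1\le\frac K4-\frac D8+1.
$$
Comparing with the better of these two policies gives
$$
\mathbb E\mathcal R_K\ge\frac v4+\frac D8\max\Big\{0,1-\frac v{ML'}\Big\}-\mathcal O(1)\ge\frac18\min\{ML',D\}-\mathcal O(1).
$$
Substituting the two choices of $M$ completes the proof. ∎

## D Auxiliary Lemmas

**Lemma D.1 (Freedman-Type Inequalities).** *Let $(X_i)$ be a finite adapted sequence, and let $R,\gamma,t>0$. Each statement below holds with probability at least $1-e^{-t}$.*

- *(i) If $0\le X_i\le R$, then $\sum_iX_i\le2\sum_i\mathbb E_{i-1}X_i+Rt$.*
- *(ii) If $0\le X_i\le R$, then $\sum_i\mathbb E_{i-1}X_i\le2\sum_iX_i+2Rt$.*
- *(iii) If $\mathbb E_{i-1}X_i=0$ and $\gamma|X_i|\le1$, then $\sum_iX_i\le\gamma\sum_i\mathbb E_{i-1}X_i^2+t/\gamma$.*

*Proof.* On $[0,1]$, we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. On $[-1,1]$, we have $e^x\le1+x+x^2$. Each inequality gives an exponential supermartingale, to which we apply Markov's inequality. ∎

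**Lemma D.2 (Exponential Weights).** *If $p_k(\pi)\propto\exp(-\eta\sum_{i<k}g_i^\pi)$ and $\eta g_k^\pi\ge-1$ throughout, then every $\pi\in\Pi$ satisfies*
$$
\sum_k\big(\langle p_k,g_k\rangle-g_k^\pi\big)\le\frac{\log|\Pi|}\eta+\eta\sum_k\langle p_k,g_k^2\rangle.
$$

*Proof.* The sum $\sum_k\log\langle p_k,e^{-\eta g_k}\rangle$ telescopes and is at least $-\log|\Pi|-\eta\sum_kg_k^\pi$. Since $e^{-x}\le1-x+x^2$ for $x\ge-1$, its $k$-th term is at most $-\eta\langle p_k,g_k\rangle+\eta^2\langle p_k,g_k^2\rangle$. ∎
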